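# Sharp Sample Size for Entrywise Joint Estimation of Multiple Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many observations per class are needed to estimate $K$ sparse precision matrices with $\ell_\infty$ error of order $\sqrt{(\log p)/n}$. The theorem of Gan, Yang, Narisetty and Liang requires $n\gtrsim\max(d^2,K)\log p$, where $d$ is the column sparsity. For a single graph, $n\gtrsim d^2\log p$ is known to be unavoidable. We show that joint estimation breaks this barrier, and we determine by how much. If each edge is effectively shared by $h$ classes, the minimax error over well-conditioned Gaussian models has order

$$\sqrt{\frac{\log p}{n}}+\frac dn\min\Big\{\log p,\ \frac{\log p+\sqrt{K\log p}}{h}\Big\},$$

capped at one, provided $n\gtrsim d+\log p$, $p\ge d^3$ and $K$ is at most polynomial in $p$. A polynomial-time estimator attains this rate without knowing $h$, and with no condition on signal strength or incoherence. With $K\ge d$ classes of comparable edge magnitudes, $n\gtrsim d+\log p$ suffices for the rate $\sqrt{(\log p)/n}$. The same error bounds hold under a fourth moment condition once $n$ exceeds $d$ by logarithmic factors.

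## 1 Introduction

A Gaussian graphical model encodes conditional dependence among $p$ variables through the nonzero entries of a precision matrix. Error bounds in the entrywise $\ell_\infty$ norm are especially useful in this model, since they control every edge weight and lead directly to graph selection. For one well-conditioned matrix with at most $d$ nonzero entries per column, Ren et al. [18] showed that the minimax error has order $\sqrt{(\log p)/n}+d(\log p)/n$. The second term is the accumulated effect of edges too weak to be detected. It is negligible only when $n\gtrsim d^2\log p$.

Data often come from several classes, such as tissues or experimental conditions, whose graphs largely agree while their edge weights differ. An edge that cannot be detected in any one class may then be detectable from all classes together. It is natural to ask whether this lowers the sample size needed in each class.

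Joint estimators have been built from group penalties [13, 8, 2], constrained $\ell_1$ minimization [15, 4] and multi-response regression [17]. Gan et al. [12] used a group spike and slab Lasso prior. Their main theorem gives $\ell_\infty$ error of order $\sqrt{(\log p)/n}$ and no false edges when $n\gtrsim\max(d^2,K)\log p$. This requirement does not improve as classes are added.

In this paper, we obtain the same conclusions for Gaussian data under

$$n\gtrsim d+\log p+d^2\min\Big\{\log p,\ \frac{K+\log p}{h^2}\Big\},$$

for $K$ at most polynomial in $p$. Here $h\in[1,K]$ measures how evenly each edge is spread over the classes, and $h=1$ places no restriction on the weights. We prove that the last term is necessary for every estimator. We also allow exceptional edges that are not shared, treat heavy-tailed data, and find the minimax rate for the class-averaged loss of [15].

Section 2 defines the estimator. Section 3 states the guarantees and compares them with earlier work, and Section 4 discusses computation. All proofs are in the Supplementary Material.

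## 2 Method

We observe $K$ independent samples. The $k$-th consists of $n$ i.i.d. mean zero vectors in $\mathbb R^p$, $p\ge2$, with covariance $\Sigma_k$ and precision matrix $\Theta_k^0=(\theta^0_{k,ij})$. Fix $\delta\in(0,1/2]$ and put

$$L=\log(pK/\delta),\qquad \psi_m=L+\sqrt{mL}.$$

Each sample is split into three parts of size $N=\lfloor n/3\rfloor$. The method uses constants $\rho\in(0,1)$ and $C_\lambda$, and an integer $s$ proportional to $d$. Their values are given in (S.1).

We describe the Gaussian version here. For heavy tails, the statistics (2.1) and (2.3) are replaced by the robust versions in Section 3 of the Supplementary Material.

### 2.1 Neighborhood Search

Fix a node $i$, a set $A$ of $m$ classes, and a set $S\ni i$ of nodes. For $l\notin S$, regress variable $l$ on the variables in $S$ within class $k$, using $N$ observations with design matrix $\mathbf Y_{k,S}$. Let $\hat g_{k,l}$ be the least squares coefficient of variable $i$, let $\hat\sigma^2_{k,l}$ be the unbiased residual variance, and let $v_k=[(\mathbf Y_{k,S}^T\mathbf Y_{k,S})^{-1}]_{ii}$. The score of node $l$ is

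$$X_l=\frac1N\sum_{k\in A}\Big(\frac{\hat g_{k,l}^2}{v_k}-\hat\sigma_{k,l}^2\Big).\tag{2.1}$$

Each summand is centered when the population coefficient is zero. The noise in $X_l$ therefore grows like $\sqrt m$, while the signal adds up over classes whatever its signs.

The search starts from a set $S_0\ni i$ and uses decreasing thresholds

$$\lambda_t=C_\lambda\,\rho^{-2(R-t)}\frac{\psi_m}{n},\qquad R=\Big\lceil\frac{\log(nK)}{2\log(1/\rho)}\Big\rceil.\tag{2.2}$$

For $t=0,\dots,R-1$, compute the scores at $S=S_t$ and let $T_t=\{l\notin S_t:X_l\ge\lambda_t\}$. Set $S_{t+1}=S_t\cup T_t$ if this set has at most $s$ elements outside $S_0$, and $S_{t+1}=S_t$ otherwise. The output is $S_R$.

Stagewise selection is taken from [11], and geometrically decreasing thresholds from [16].

### 2.2 Parameter Estimation

The estimator $\hat{\boldsymbol\Theta}$ is computed in three steps.

1. On the first part of the data, run the search for each $i$ with all $K$ classes and $S_0=\{i\}$. Call the output $\hat S_i$.
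2. On the second part, run it for each $i$ and $k$ with $A=\{k\}$ and $S_0=\hat S_i$. Call the output $\hat S_{k,i}$.
3. On the third part, for $i\le j$, put $U=\hat S_{k,i}\cup\hat S_{k,j}$ and

$$\hat\theta_{k,ij}=\hat\theta_{k,ji}=\big(N-|U|+|\{i,j\}|\big)\big[(\mathbf Y_{k,U}^T\mathbf Y_{k,U})^{-1}\big]_{ij}.\tag{2.3}$$

Step 3 is a least squares form of the bivariate regression of [18]. Every set visited by a search has at most $3s$ elements, and $|U|\le6s$.

### 2.3 Common Structure Recovery

With $C_2$ as in Theorem 3 below, define

$$\tilde\theta_{k,ij}=\hat\theta_{k,ij}\,1\big\{|\hat\theta_{k,ij}|>C_2\sqrt{L/n}\big\},\qquad \hat{\mathcal S}=\{(i,j):\tilde\theta_{k,ij}\ne0\text{ for some }k\}.\tag{2.4}$$

## 3 Theoretical Guarantees

**Notations:** For $\boldsymbol B=(B_1,\dots,B_K)$, write

$$\|\boldsymbol B\|_\infty=\max_{k,i,j}|b_{k,ij}|,\qquad \|\boldsymbol B\|_{\rm av}=\max_{i,j}\frac1K\sum_k|b_{k,ij}|.$$

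Let $\mathcal S_k^0$ be the support of $\Theta_k^0$, and let $\mathcal S^0=\bigcup_k\mathcal S_k^0$. The column sparsity of a support is its largest number of elements in one column, diagonal included. For an edge $(i,j)\in\mathcal S^0$, $i\ne j$, define the effective number of classes sharing it by

$$h_{ij}=\frac{\sum_k(\theta^0_{k,ij})^2}{\max_k(\theta^0_{k,ij})^2}\in[1,K].$$

This number does not depend on the signs or on the overall strength of the edge. It has order $K$ when the $K$ magnitudes are comparable. Let $d_h$ be the largest number of edges with $h_{ij}<h$ at any one node, so that $d_1=0$.

### 3.1 Conditions

We assume one of two distributional conditions.

(A.1) Gaussian condition: every class is Gaussian.

(A.2) Fourth moment condition: for some $\kappa\ge1$, an observation $Y$ from any class satisfies $\mathbb E(u^TY)^4\le\kappa$ for all unit vectors $u$ with at most $d$ nonzero entries.

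We also assume that the matrices are well conditioned.

(A.3) Eigenvalue condition: for some $\xi\ge1$, the spectrum of every $\Theta_k^0$ lies in $[1/\xi,\xi]$.

Under (A.3), sub-Gaussian vectors and multivariate $t$ vectors with more than four degrees of freedom satisfy (A.2) with $\kappa$ free of $d$ and $p$. Constants denoted by $C$, with or without a subscript, depend only on $\xi$ and, under (A.2), on $\kappa$.

### 3.2 Estimation Accuracy

Our main result is part (b) of the following theorem. Part (a) shows that the single-graph rate is retained when the classes have nothing in common.

**Theorem 1** *Suppose that (A.3) and one of (A.1), (A.2) hold, that each $\mathcal S_k^0$ has column sparsity at most $d$, and that*

$$n\ge C_0(d+L)\ \text{ under (A.1)},\qquad n\ge C_0\,dL\log^3(nK)\ \text{ under (A.2)}.\tag{3.1}$$

*Then the following hold with probability at least $1-\delta$.*

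*(a) $\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_\infty\le C\big(\sqrt{L/n}+dL/n\big)$.*

*(b) If $\mathcal S^0$ also has column sparsity at most $d$, then for all $h\in[1,K]$,*

$$\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_\infty\le C\Big(\sqrt{\frac Ln}+\frac{d_hL}{n}+\frac{d\,(L+\sqrt{KL})}{hn}\Big).\tag{3.2}$$

*In the same case, with no condition on how the edges are shared,*

$$\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_{\rm av}\le C\Big(\sqrt{\frac{K+L}{Kn}}+\frac{d\,(L+\sqrt{KL})}{Kn}\Big).\tag{3.3}$$

The estimator does not use $h$ or $d_h$, so (3.2) may be minimized over $h$. The edges may be arbitrarily weak, and the search need not find the graph. The proof bounds the total weight of the edges that it misses.

Every term in these bounds is needed. Let $\mathcal G(d,d',h)$ be the set of Gaussian models that satisfy (A.3) with $\xi=7$, whose $\mathcal S^0$ has column sparsity at most $d$, and for which $d_h\le d'$.

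**Theorem 2** *Let $d\ge3$, $0\le d'<d$, $1\le h\le K$, $p\ge d^3$ and $n\ge3\log(pK)$. Put $\psi=\log p+\sqrt{K\log p}$. There is an absolute constant $c>0$ with the following property. For every estimator $\check{\boldsymbol\Theta}$, each of the inequalities*

$$\|\check{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_\infty\ge c\min\Big\{1,\ \sqrt{\frac{\log(pK)}n}+\frac1n\min\Big(d\log p,\ d'\log p+\frac{d\psi}h\Big)\Big\},$$

$$\|\check{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_{\rm av}\ge c\min\Big\{1,\ \sqrt{\frac{K+\log p}{Kn}}+\frac{d\psi}{Kn}\Big\}$$

*holds with probability at least $1/3$ under some model in $\mathcal G(d,d',h)$.*

**Remark.** Take $\delta=1/4$ and let $K$ be at most polynomial in $p$, so that $L\asymp\log p$. Clipping the estimates to $[-\xi,\xi]$ bounds their error by a constant. Theorems 1 and 2 then give the minimax rates in both losses, up to constants, throughout the range $n\ge C_0(d+L)$, $p\ge d^3$.

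### 3.3 Sparsity Structure Recovery Consistency

The next theorem gives the error bound and the support guarantees of Theorems 2 and 3 of [12] at the reduced sample size.

**Theorem 3** *In the setting of Theorem 1, suppose that either $n\ge d^2L$, or $\mathcal S^0$ has column sparsity at most $d$ and, for some $h\in[1,K]$,*

$$n\ge d_h^2L+\frac{d^2(K+L)}{h^2}.\tag{3.4}$$

*There is a constant $C_2$ such that, with probability at least $1-\delta$,*

$$\|\tilde{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_\infty\le2C_2\sqrt{L/n}\qquad\text{and}\qquad\tilde\theta_{k,ij}=0\ \text{ whenever }(i,j)\notin\mathcal S_k^0.$$

*On the same event, $\hat{\mathcal S}=\mathcal S^0$ if $\min_{(i,j)\in\mathcal S^0}\max_k|\theta^0_{k,ij}|>2C_2\sqrt{L/n}$.*

In the range of the Remark, and for $(\log p)/n$ small, Theorem 2 shows that one of these two sample size conditions is necessary, up to a constant, for error of order $\sqrt{(\log p)/n}$.

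As an example, take Gaussian classes in which every edge has $h_{ij}\gtrsim K$. Conditions (3.1) and (3.4) become

$$n\gtrsim d+L+\frac{d^2}{K}+\frac{d^2L}{K^2},$$

which is $n\gtrsim d+L$ once $K\ge d$.

### 3.4 Comparisons with Existing Works

Gan et al. [12] prove the bound $C_5\sqrt{(\log p)/n}$ when $n\ge M_0^2\max(d^2,K)\log p$. Their constants involve row sum norms of the covariance matrices and of an inverse Hessian block. For Gaussian data, Theorem 3 removes these norms and the requirement $n\gtrsim K\log p$. When edges are shared, it also lowers $d^2\log p$, to as little as $d+\log p$.

The tail conditions in [12] concern single coordinates, and for polynomial tails they require $p$ to be polynomial in $n$. Condition (A.2) has no such restriction, but it concerns sparse linear combinations. The conditions of [12] imply it with $\kappa=O(d^2)$. We do not claim a uniform improvement for non-Gaussian data when $\kappa$ grows with $d$, or when $d\lesssim\log^3(nK)$.

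For one graph, CLIME [5] and its adaptive version [6] have errors of order $M^2\sqrt{(\log p)/n}$ and $M\sqrt{(\log p)/n}$. Here $M$ is the matrix $\ell_1$ norm, which can have order $\sqrt d$ under (A.3). The optimal rate free of $M$ is that of Ren et al. [18], which Theorems 1 and 2 recover at $K=1$.

No class-by-class method can attain (3.2). To see this, apply Theorem 2 with $K=1$ and copy the same matrix into all classes. Every edge then has $h_{ij}=K$, yet an estimator of $\Theta_1^0$ that sees only class 1 has worst-case error at least of order $\min\{1,d(\log p)/n\}$.

Among joint methods, Lee and Liu [15] obtain order $\sqrt{(\log p)/n}$ in $\|\cdot\|_{\rm av}$, and Cai et al. [4] obtain a gain from pooling in an entrywise mean square over classes. Both bounds depend on $M$. The closest joint result is that of Ren et al. [17], who aggregate edge statistics over classes by a chi-type test. Their remainder, in Euclidean norm across classes, has order $d(K+\log p)/n$, so it gives no gain in $\ell_\infty$. The recent $\ell_\infty$ analysis of Bhowal et al. [2] assumes irrepresentability and $n\gtrsim d^2\log p$.

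The quantity $\log p+\sqrt{K\log p}$ is the known boundary for group selection in the Gaussian sequence model [3]. Our results show that it also governs entrywise estimation when selection is impossible.

## 4 Computation

The Gaussian version consists of least squares fits and takes $O\big(Knp^2d\,(d+\log(nK))\big)$ operations. The robust version uses stochastic gradient steps and medians, and also runs in polynomial time. Tuning requires upper bounds on $d$, $\xi$ and, under (A.2), $\kappa$. The constants have not been optimized, and we report no numerical experiments. The estimator is symmetric but, unlike the posterior mode of [12], is not constrained to be positive definite.

---

# Supplementary Material

## 1 Proofs of the Main Results

We use the constants

$$a=84\xi,\quad \rho=\Big(1-\frac1{4\xi^2}\Big)^{1/4},\quad H=\frac1{1-\rho},\quad C_1=\lceil25a^2\xi^3H^2\rceil,\quad s=C_1d,\quad C_\lambda=C_1b,\tag{S.1}$$

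where $b\ge1$ is supplied by Lemma 6. The constant $C_0$ in (3.1) is chosen last, and is large enough that $N\ge12s$. We write $\|\cdot\|$ for the Euclidean or spectral norm.

### 1.1 Proof of Theorem 1

Fix a node $i$, and let $\theta_k$ be the $i$-th column of $\Theta_k^0$. For $S\ni i$, let $w_k(S)$ equal $(\Sigma_{k,SS})^{-1}e_i$ on $S$ and zero elsewhere. Put

$$g_k(S)=\Sigma_kw_k(S)-e_i,\qquad \Delta_{k,i}(S)=(w_k(S)-\theta_k)^T\Sigma_k(w_k(S)-\theta_k).$$

The vector $g_k(S)$ vanishes on $S$. For $l\notin S$, its entry $g_{k,l}(S)$ is the population coefficient estimated by $\hat g_{k,l}$. The number $\Delta_{k,i}(S)$ measures the signal omitted by $S$.

**Lemma 4** *Dropping the index $k$, we have:*

*(i) $\xi^{-1}\sum_{l\notin S}\theta_l^2\le\Delta_i(S)\le\xi$, $\ \|g(S)\|^2\le\xi\Delta_i(S)$, and $\Delta_i(S)=-\sum_{l\notin S}g_l(S)\theta_l$;*

*(ii) $\Delta_i(S\cup T)\le\Delta_i(S)-\xi^{-1}\sum_{l\in T}g_l(S)^2$ for every $T$;*

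*(iii) $|\theta^0_{ij}-[(\Sigma_{UU})^{-1}]_{ij}|\le(\Delta_i(U)+\Delta_j(U))/2$ whenever $i,j\in U$.*

For a search with node $i$ and a set $A$ of $m$ classes, define

$$F_t=\sum_{k\in A}\Delta_{k,i}(S_t),\qquad M_l=\sum_{k\in A}(\theta^0_{k,il})^2,\qquad G_t(T)=\sum_{k\in A}\sum_{l\in T}g_{k,l}(S_t)^2.$$

Call the search *accurate* if, in every round $t<R$ and for every $T\subseteq S_t^c$ with $|T|\le s$,

$$\frac{G_t(T)}a-E\le\sum_{l\in T}X_l\le aG_t(T)+E,\qquad E=\big(|S_t\setminus S_0|+|T|\big)\,b\rho^{-(R-t)}\frac{\psi_m}n.\tag{S.2}$$

**Lemma 5** *If a search is accurate and at most $d-1$ indices $l\notin S_0$ have $M_l>0$, then*

$$F_R\le C\Big(\lambda_R+\sum_{l\notin S_0}\min(M_l,\lambda_R)\Big).$$

**Lemma 6** *There is $b\ge1$, depending only on $\xi$ and, under (A.2), on $\kappa$, such that all searches are accurate with probability at least $1-\delta/2$.*

**Lemma 7** *Condition on the first two parts of the data and fix $i\le j$. There are independent $\zeta_1,\dots,\zeta_K\ge0$ with $\mathbb Ee^{\zeta_k/2}\le3$ such that, with $U=\hat S_{k,i}\cup\hat S_{k,j}$,*

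$$\big|\hat\theta_{k,ij}-[(\Sigma_{k,UU})^{-1}]_{ij}\big|\le C\sqrt{(1+\zeta_k)/n}\qquad\text{whenever }\zeta_k<12L.$$

The lemmas are proved in Sections 2 and 3. We deduce the theorem in three steps.

- **Step 1. Sampling error.** By Markov's inequality, $\mathbb P(\zeta_k\ge12L)\le3e^{-6L}$ and $\mathbb P(\sum_k\zeta_k>2K\log3+12L)\le e^{-6L}$. The union over all $i,j,k$ has probability at most $4p^2Ke^{-6L}\le\delta/2$. Outside it, the errors in Lemma 7 are at most $C\sqrt{L/n}$. By Jensen's inequality, their average over $k$ is at most $C\sqrt{(K+L)/(Kn)}$. From now on we also assume the event of Lemma 6.

- **Step 2. Omitted signal.** Apply Lemma 5 to the search for class $k$. Since $\psi_1\le2L$,

$$\Delta_{k,i}(\hat S_{k,i})\le C\Big(\frac Ln+\sum_{l\notin\hat S_i}\min\Big\{(\theta^0_{k,il})^2,\frac Ln\Big\}\Big)\le\frac{CdL}n.\tag{S.3}$$

  If $\mathcal S^0$ has column sparsity at most $d$, Lemma 5 also applies to the joint search. With Lemma 4(i), it gives

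$$\xi^{-1}\sum_{l\notin\hat S_i}\sum_{k=1}^K(\theta^0_{k,il})^2\le\sum_{k=1}^K\Delta_{k,i}(\hat S_i)\le\frac{Cd\psi_K}n.\tag{S.4}$$

  In the sum in (S.3), edges with $h_{il}<h$ contribute at most $d_hL/n$. Every other edge satisfies $(\theta^0_{k,il})^2\le h^{-1}\sum_{k'}(\theta^0_{k',il})^2$. Hence (S.4) yields

$$\Delta_{k,i}(\hat S_{k,i})\le C\Big(\frac{(1+d_h)L}n+\frac{d\psi_K}{hn}\Big).\tag{S.5}$$

- **Step 3. Bias.** By Lemma 4(ii), $\Delta_{k,i}$ decreases as its argument grows. So Lemma 4(iii) bounds $|\theta^0_{k,ij}-[(\Sigma_{k,UU})^{-1}]_{ij}|$ by the mean of $\Delta_{k,i}(\hat S_{k,i})$ and $\Delta_{k,j}(\hat S_{k,j})$, and also by the mean of $\Delta_{k,i}(\hat S_i)$ and $\Delta_{k,j}(\hat S_j)$. Add the bounds of Step 1 and use $L/n\le\sqrt{L/n}$. Then (S.3) gives (a), (S.5) gives (3.2), and (S.4) gives (3.3). ∎

### 1.2 Proof of Theorem 2

It suffices to obtain each term separately, because

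$$\min(d\log p,\ d'\log p+d\psi/h)\le d'\log p+d\min(\log p,\psi/h).$$

**Step 1. The square root terms.** For $|x|\le1/2$, the Kullback–Leibler divergence of $N(0,(1+x)^{-1})$ from $N(0,1)$ is at most $x^2$. Fano's inequality says the following. If $Q\ge27$ distributions each have divergence at most $\frac14\log Q$ from a common distribution, then every rule for identifying them errs with probability at least $1/2$ under one of them. The models in this step are diagonal, with entries in $[1/2,3/2]$, so they lie in $\mathcal G(d,d',h)$.

For $\|\cdot\|_\infty$, start from identity matrices and add $\epsilon=\sqrt{\log(pK)/(4n)}$ to one of the $pK$ diagonal entries. The resulting models are $\epsilon$ apart and have divergence at most $n\epsilon^2$ from the identity model.

For $\|\cdot\|_{\rm av}$, the Gilbert–Varshamov bound gives at least $e^{K/8}$ vectors $\omega\in\{\pm1\}^K$ at pairwise Hamming distance at least $K/4$. For each such $\omega$ and each $l\le p$, take $\Theta_k^0=I+\epsilon\omega_ke_le_l^T$ with $\epsilon^2=(\log p+K/8)/(4nK)$. These models are at least $\epsilon/2$ apart and have divergence at most $nK\epsilon^2$.

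In both cases $\epsilon\le1/2$, and Fano's inequality gives the claimed term.

**Step 2. A family with hidden weak edges.** We adapt the mixture method for sparse quadratic functionals [18, 7]. Fix an integer $1\le r\le d-2$ and a number $h'\in[1,K]$. With $c_0=1/200$, put

$$\mu=\min(\log p,\psi/h'),\qquad \alpha_1^2=\min\Big\{\frac{c_0\mu}n,\frac1{8r}\Big\}.$$

If $K\ge2$, put $\gamma=(h'-1)/(K-1)$ and $\alpha_k^2=\gamma\alpha_1^2$ for $k\ge2$.

Take $r$ disjoint subsets of $\{3,\dots,p\}$, each of size $q=\lfloor(p-2)/r\rfloor\ge p/(2r)$. Choose one node uniformly from each subset, the same for all classes. Let $\beta_{k,l}=\pm\alpha_k$ at the chosen nodes, with independent uniform signs, and $\beta_{k,l}=0$ elsewhere.

In class $k$, let $(Y^{(1)},Y^{(2)})$ be centered Gaussian with precision matrix $P=\begin{pmatrix}2&1\\1&2\end{pmatrix}$, and let

$$Y^{(l)}=\beta_{k,l}(Y^{(1)}+Y^{(2)})+\varepsilon_l,\qquad l\ge3,$$

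with independent standard Gaussian $\varepsilon_l$. The null model has $\beta=0$. The precision matrix has quadratic form

$$(y_1,y_2)P(y_1,y_2)^T+\sum_{l\ge3}\big(y_l-\beta_{k,l}(y_1+y_2)\big)^2.$$

It equals $(I-B)^T\operatorname{diag}(P,I)(I-B)$ for a matrix $B$ with $\|B\|=\sqrt2\|\beta_k\|\le1/2$. Its spectrum therefore lies in $[1/4,27/4]$. The column sparsity of $\mathcal S^0$ is at most $r+2\le d$, and

$$\theta^0_{k,12}=1+r\alpha_k^2,\qquad\text{against }\theta^0_{k,12}=1\text{ under the null}.\tag{S.6}$$

The edges joining nodes 1 and 2 to the chosen nodes have $h_{ij}=h'$. The only other edge is $(1,2)$. With $y=r\alpha_1^2\le1$, we have $(1+\gamma y)^2-\gamma(1+y)^2=(1-\gamma)(1-\gamma y^2)\ge0$. So $h_{12}\ge1+(K-1)\gamma=h'$. Under the null, $h_{12}=K$.

**Step 3. The mixture is close to the null.** The first two coordinates have the same law in all these models, and we condition on them. Let $z_k\in\mathbb R^n$ collect the values of $Y^{(1)}+Y^{(2)}$ in class $k$. Then $\|z_k\|^2\sim\frac23\chi^2_n$. By the Chernoff bound, $\max_k\|z_k\|^2\le2n$ except with probability $Ke^{-0.45n}\le1/27$.

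The likelihood ratios of $\beta$ and $\beta'$ have inner product $\exp(\sum_k\|z_k\|^2\beta_k^T\beta_k')$ under the null. On the event above, averaging over independent $\beta,\beta'$ shows that the conditional chi-square divergence of the mixture satisfies

$$1+\chi^2\le\Big(1+\frac{\prod_k\cosh(2n\alpha_k^2)-1}{q}\Big)^r.$$

We bound $\sum_k\log\cosh(2n\alpha_k^2)$ using $\log\cosh x\le\min(x,x^2/2)$. The term $k=1$ is at most $2c_0\log p$. The other terms sum to at most

$$\min\Big\{2c_0\psi,\ \frac{2c_0^2\psi^2}{K-1}\Big\}\le4c_0\log p.$$

Here we used $\psi\le2\log p$ if $K\le\log p$, and $\psi^2\le4K\log p$ otherwise.

By convexity, $p^{6c_0}-1\le18c_0p^{1/3}$. Also $r/q\le2p^{-1/3}$. Thus $1+\chi^2\le e^{36c_0}<5/4$, and the total variation distance between the mixture and the null is at most $1/27+1/4<1/3$.

By (S.6) and Le Cam's two-point argument, every estimator has $\ell_\infty$ error at least

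$$\tfrac12r\alpha_1^2=\tfrac12\min\{c_0r\mu/n,\ 1/8\}$$

with probability at least $1/3$ under one of these models. If $h'=K$, all the $\alpha_k$ are equal, and the same holds for $\|\cdot\|_{\rm av}$.

**Step 4. Choice of $r$ and $h'$.**

- Taking $r=d-2$ and $h'=h$ gives the term $d\min(\log p,\psi/h)/n$.
- If $d'\ge2$, take $r=d'-1$ and $h'=1$. Every node then has at most $d'$ edges, so the models lie in $\mathcal G(d,d',h)$, and we get the term $d'(\log p)/n$. If $d'\le1$, this term is dominated by that of Step 1.
- For $\|\cdot\|_{\rm av}$, take $r=d-2$ and $h'=K$. Then $\mu\ge\psi/(2K)$, which gives the term $d\psi/(Kn)$. ∎

### 1.3 Proof of Theorem 3

If $n\ge d^2L$, then $dL/n\le\sqrt{L/n}$. Under (3.4), $d_hL/n\le\sqrt{L/n}$ and $d\psi_K/(hn)\le\sqrt{2L/n}$. In either case, Theorem 1 gives $\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_\infty\le C_2\sqrt{L/n}$ with $C_2=4C$.

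On this event, the rule (2.4) sets every null entry to zero and moves each entry by at most $C_2\sqrt{L/n}$. It also keeps every entry whose true magnitude exceeds $2C_2\sqrt{L/n}$. ∎

## 2 Other Proofs

**Proof of Lemma 4.** Write $w=w(S)$ and $g=g(S)=\Sigma(w-\theta)$. Since $g$ vanishes on $S$, the vector $w$ minimizes $(v-\theta)^T\Sigma(v-\theta)$ over $v$ supported on $S$.

Taking $v=0$ gives $\Delta_i(S)\le\theta^0_{ii}\le\xi$. The other two inequalities in (i) follow from (A.3), and the identity is $\Delta_i(S)=g^T(w-\theta)$.

For (ii), take $v=w-g_T/\xi$, where $g_T$ is $g$ restricted to $T$.

For (iii), let $w^i,w^j$ be the vectors $w(U)$ for nodes $i,j$, and let $\theta^i,\theta^j$ be the corresponding columns of $\Theta^0$. Expanding gives

$$(w^i-\theta^i)^T\Sigma(w^j-\theta^j)=\theta^0_{ij}-[(\Sigma_{UU})^{-1}]_{ij},$$

and the Cauchy–Schwarz inequality finishes the proof. ∎

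**Proof of Lemma 5.** The main point is that the search adds only $O(d)$ nodes over all its rounds. Zhang [19] proved a bound of this kind for orthogonal matching pursuit. Put

$$D=\sum_{l\notin S_0}\min(1,M_l/\lambda_R),\qquad d_*=\lceil1+D\rceil\le d,\qquad s_*=C_1d_*\le s.$$

Let $t_1$ be the first $t<R$ with $|(S_t\cup T_t)\setminus S_0|>s_*$, and let $t_1=R$ if there is none. For $t<t_1$ we have $S_{t+1}=S_t\cup T_t$. In every round $t\le t_1$, and for $|T|\le s_*$, the error $E$ in (S.2) is at most

$$\nu_t=2d_*\rho^{R-t}\lambda_t.$$

Set $\omega=4a\xi^2$ and $\mu_t=\sum_{l\notin S_0}M_l\,1\{M_l\le\omega\lambda_t\}$.

*Progress in one round.* Let $t<t_1$ and $B=\{l\notin S_t\cup T_t:M_l>\omega\lambda_t\}$. Then $|B|\le D\le s_*$, and Lemma 4(i) gives $\omega\lambda_t|B|\le\xi F_t$. All scores in $B$ are below $\lambda_t$, so (S.2) gives

$$G_t(B)\le a(\lambda_t|B|+\nu_t)\le\frac{F_t}{4\xi}+a\nu_t.$$

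Sum the identity in Lemma 4(i) over $k\in A$, and split the indices $l\notin S_t$ into $T_t\cup B$ and the rest. The Cauchy–Schwarz inequality and Lemma 4(i) give

$$F_t\le\sqrt{G_t(T_t)+G_t(B)}\,\sqrt{\xi F_t}+\sqrt{\xi F_t}\,\sqrt{\mu_t}.$$

Hence $F_t\le2\xi(G_t(T_t)+G_t(B)+\mu_t)$, and so $G_t(T_t)\ge F_t/(4\xi)-a\nu_t-\mu_t$. By Lemma 4(ii),

$$F_{t+1}\le\rho^4F_t+a\nu_t+\mu_t.\tag{S.7}$$

*Summing over rounds.* Put $y_t=F_t/\lambda_t$. The choice of $R$ gives $\lambda_0\ge K$, so $y_0\le\xi$. Since $\lambda_{t+1}=\rho^2\lambda_t$ and $\rho^{-2}\le2$, (S.7) implies

$$y_{t+1}\le\rho^2y_t+2(a\nu_t+\mu_t)/\lambda_t.$$

We have $\sum_t\nu_t/\lambda_t\le2Hd_*$. For a fixed $l$, the numbers $M_l/\lambda_t$ that are at most $\omega$ form a geometric sequence, with sum at most $H\min(\omega,M_l/\lambda_R)$. Therefore $\sum_t\mu_t/\lambda_t\le\omega HD$. It follows that

$$\sum_{t\le t_1}y_t\le H(\xi+4\omega Hd_*)\le5\omega H^2d_*.\tag{S.8}$$

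*Size of the selected set.* Suppose that $t_1<R$. For $t\le t_1$, apply (S.2) to a subset of $T_t$ of size $\min(|T_t|,s_*)$. Since $G_t(T)\le\xi F_t$ for every $T$, we get $\lambda_t\min(|T_t|,s_*)\le a\xi F_t+\nu_t$. By (S.8),

$$\sum_{t\le t_1}\min(|T_t|,s_*)\le5a\xi\omega H^2d_*+2Hd_*\le24a^2\xi^3H^2d_*<s_*.$$

Thus $\sum_{t\le t_1}|T_t|<s_*$, which contradicts the definition of $t_1$. So $t_1=R$, and (S.8) gives $F_R\le5\omega H^2(2+D)\lambda_R$. ∎

**Proof of Lemma 6 under (A.1).** We use the following inequality from [14]. If $Q$ is a sum of independent $\chi_1^2$ variables with weights $c_r\ge0$, then with probability at least $1-2e^{-x}$,

$$|Q-\mathbb EQ|\le2\sqrt{x\textstyle\sum_rc_r^2}+2x\max_rc_r.\tag{S.9}$$

The starting set $S_0$ of a search is independent of the data that the search uses, so we condition on it. Fix $S\supseteq S_0$ with $|S|\le3s$, and a nonempty $T\subseteq S^c$. Put $u=|S\setminus S_0|+|T|$ and $x=8uL$. Write $g_k\in\mathbb R^T$ for the restriction of $g_k(S)$, and $G=\sum_{k\in A}\|g_k\|^2$.

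Let $\Gamma_k$ be the conditional covariance of the variables in $T$ given those in $S$, so that $\|\Gamma_k\|\le\xi$. Gaussian regression theory gives three independent objects:

- $1/v_k\sim\chi^2_{N-|S|+1}/[(\Sigma_{k,SS})^{-1}]_{ii}$;
- $z_k=(\hat g_k-g_k)/\sqrt{v_k}\sim N(0,\Gamma_k)$;
- the residual Gram matrix, which is Wishart with $N-|S|$ degrees of freedom and scale $\Gamma_k$.

With $Q=\sum_{k\in A}\|g_k\|^2/v_k$, we have

$$N\sum_{l\in T}X_l=Q+2\sum_{k\in A}\frac{g_k^Tz_k}{\sqrt{v_k}}+\sum_{k\in A}\Big(\|z_k\|^2-\sum_{l\in T}\hat\sigma_{k,l}^2\Big).$$

By Lemma 4(i), $\|g_k\|^2\le\xi^2$. So $Q$ is a weighted chi-square sum with weights at most $\xi^3$, and $NG/(2\xi)\le\mathbb EQ\le N\xi G$. Inequality (S.9) gives $|Q-\mathbb EQ|\le\mathbb EQ/2+4\xi^3x$.

Given the $v_k$, the second term is centered Gaussian with variance at most $4\xi Q$. Its absolute value is at most $2\sqrt{2\xi Qx}\le Q/2+4\xi x$, except with probability $2e^{-x}$.

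The third term is a difference of two weighted chi-square sums with equal means. In each, the weights are at most $\xi$ and their squares sum to at most $m|T|\xi^2$. By (S.9), its absolute value is at most $4\xi(\sqrt{m|T|x}+x)$.

Combining these bounds, with probability at least $1-8e^{-x}$,

$$\frac G{8\xi}-\frac{Cu\psi_m}n\le\sum_{l\in T}X_l\le\frac94\xi G+\frac{Cu\psi_m}n.$$

There are at most $2pK$ searches, and at most $(2p)^u\le p^{2u}$ pairs $(S,T)$ with a given $u$. The total failure probability is at most $16pK\sum_{u\ge1}e^{-6uL}\le\delta/2$. This proves (S.2) for any $b\ge C$. ∎

**Proof of Lemma 7 under (A.1).** Put $I=\{i,j\}$, $f=N-|U|+|I|\ge N/2$ and $\Omega=[(\Sigma_{k,UU})^{-1}]_{II}$, so that $\|\Omega\|\le\xi$. By the Schur complement property of the Wishart law, we may write

$$f\big[(\mathbf Y_{k,U}^T\mathbf Y_{k,U})^{-1}\big]_{II}=\Omega^{1/2}(Z^TZ/f)^{-1}\Omega^{1/2},$$

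where $Z$ is an $f\times|I|$ standard Gaussian matrix.

The singular values of $Z$ lie within $\sqrt2+\sqrt{2y}$ of $\sqrt f$ with probability at least $1-2e^{-y}$ [9]. Let $\zeta_k$ be the least $y\ge0$ for which they do. Then $\mathbb Ee^{\zeta_k/2}\le3$, and the $\zeta_k$ are independent. If $\zeta_k<12L$ and $C_0$ is large, $(Z^TZ/f)^{-1}$ is within $C\sqrt{(1+\zeta_k)/n}$ of the identity in spectral norm. ∎

## 3 The Estimator under the Fourth Moment Condition

Least squares is biased for non-Gaussian data, and the bias would accumulate over classes. We replace it by averaged stochastic gradient descent with a constant step size, as in [1]. After a burn-in, its bias is exponentially small.

### 3.1 Basic Estimates

Split a unit vector with at most $6s$ nonzero entries into $6C_1$ pieces with at most $d$ nonzero entries each. Minkowski's inequality then shows that $\mathbb E(u^TY)^4\le\kappa'=36C_1^2\kappa$ for all such vectors $u$.

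Fix a class, a set $U\ni i$ with $|U|\le6s$, and a block of $q\le n$ observations. Put $q'=\lfloor q/3\rfloor$ and $\eta=1/(24\xi\kappa's)$. Starting at $w_0=0\in\mathbb R^U$, compute

$$w_r=w_{r-1}-\eta\,(Y_{r,U}Y_{r,U}^Tw_{r-1}-e_i),\qquad \bar w=\frac1{q'}\sum_{r=q'+1}^{2q'}w_r.$$

The *basic estimate* of $[(\Sigma_{UU})^{-1}]_{ij}$ is $\bar w_j$. For $l\notin U$, the basic estimate of $g_l(U)$ is the mean of $Y^{(l)}Y_U^T\bar w$ over the next $q'$ observations.

**Lemma 8** *There is $V\ge1$, depending only on $\xi$ and $\kappa$, such that if $q\ge Vd\log(nK)$, each basic estimate has squared bias at most $1/(nK)$ and mean squared error at most $V/q$.*

**Proof.** Let $w^*=(\Sigma_{UU})^{-1}e_i$, so that $\|w^*\|\le\xi$. With $u_r=w_r-w^*$,

$$u_r=(I-\eta\Sigma_{UU})u_{r-1}-\eta z_r,\qquad z_r=(Y_{r,U}Y_{r,U}^T-\Sigma_{UU})w_{r-1}.$$

The $z_r$ are martingale differences with $\mathbb E(v^Tz_r)^2\le\kappa'\|v\|^2\,\mathbb E\|w_{r-1}\|^2$ for every fixed $v\in\mathbb R^U$. Summing over coordinates and using the value of $\eta$,

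$$\mathbb E\|u_r\|^2\le\Big(1-\frac\eta\xi\Big)\mathbb E\|u_{r-1}\|^2+\frac\eta{2\xi}\big(\mathbb E\|u_{r-1}\|^2+\xi^2\big).$$

By induction, $\mathbb E\|u_r\|^2\le\xi^2$, and so $\mathbb E\|w_r\|^2\le4\xi^2$.

Unrolling the recursion gives $\|\mathbb E\bar w-w^*\|\le\xi e^{-\eta q'/\xi}$ and $\bar w-\mathbb E\bar w=-\frac1{q'}\sum_{r\le2q'}B_rz_r$. The matrices $B_r$ are deterministic, with $\|B_r\|\le\eta\sum_{t\ge0}(1-\eta/\xi)^t=\xi$. Hence $\operatorname{Var}(v^T\bar w)\le8\kappa'\xi^4\|v\|^2/q'$.

Given $\bar w$, the estimate of $g_l(U)=\Sigma_{lU}w^*$ has mean $\Sigma_{lU}\bar w$ and variance at most $\kappa'\|\bar w\|^2/q'$. Since $\|\Sigma_{lU}\|\le\xi$, both claims follow for $V$ large. ∎

Every block used below has at least $n/(CR^2L)$ observations. Since $R\le C\log(nK)$, condition (3.1) ensures that Lemma 8 applies to all of them.

### 3.2 Median Estimates

We combine confidence intervals as in [10]. Given a batch of $q$ observations and an integer $J$, put $\sigma^2=64V/q$. For $j=1,\dots,J$, form $8j$ disjoint blocks of size $\lfloor q/(8j)\rfloor$. Let $I_j$ be the interval of radius $\sigma\sqrt j$ around a median of their basic estimates. The *median estimate* is the midpoint of $\bigcap_{j=j_0}^JI_j$, where $j_0$ is the least index for which this set is nonempty.

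Each basic estimate has mean squared error at most $j\sigma^2/4$. By the Chebyshev and Hoeffding inequalities, $I_j$ misses the target with probability at most $e^{-j}$. Let $\zeta$ be the largest $j$ for which it misses, with $\zeta=0$ if there is none. If $\zeta<J$, then both the estimate and the target lie in $I_{\zeta+1}$. Therefore

$$\mathbb Ee^{\zeta/2}\le3,\qquad \mathbb P(\zeta=J)\le e^{-J},\qquad |\text{error}|\le2\sigma\sqrt{1+\zeta}\ \text{ if }\zeta<J.\tag{S.10}$$

In place of (2.3), we use the median estimate of $[(\Sigma_{k,UU})^{-1}]_{ij}$ from the third part of the data, with $J=\lceil12L\rceil$. Then (S.10) proves **Lemma 7 under (A.2)**.

### 3.3 Robust Scores

Divide the $N$ observations per class used by a search into disjoint batches of sizes

$$q_t=\Big\lfloor\frac N{2R}+\frac N2(1-\sqrt\rho)\,\rho^{(R-t)/2}\Big\rfloor,\qquad t=0,\dots,R-1.$$

Round $t$ uses only batch $t$, with

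$$\sigma^2=64V/q_t,\qquad x=6(R-t)L,\qquad J=\lceil x\rceil,\qquad \tau=\max(1,\sqrt{m/x}).$$

Fix $l\notin S_t$. Let $P_k$ be the product of the two basic estimates of $g_{k,l}(S_t)$ from two disjoint blocks of size $\lfloor q_t/2\rfloor$. Let $\bar P_k$ be $P_k$ clipped to $[-2\tau\sigma^2,2\tau\sigma^2]$. Let $\check g_k$ be the median estimate of the same quantity. In place of (2.1), we use

$$X_l=\sum_{k\in A}\big(\bar P_k+20W_k\big),\qquad W_k=(\check g_k^2-\tau\sigma^2/4)_+.$$

The first term collects small signals spread over many classes, and the second collects large ones.

**Proof of Lemma 6 under (A.2).** Condition on the data used before round $t$, which fixes $S_t$. Measure all estimates and their targets in units of $\sigma$. Put $\phi=x+\sqrt{mx}$, so that $\tau x\le\phi$ and $m/\tau\le\phi$.

Write $g_k=g_{k,l}(S_t)$. Let $\tilde g_k$ be the common mean of the two factors of $P_k$, and let $y_k=\tilde g_k^2$. By Lemma 8,

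$$(\tilde g_k-g_k)^2\le1/K,\qquad \mathbb EP_k=y_k,\qquad \mathbb EP_k^2\le(1+y_k)^2.$$

Let $y_-$ and $y_+$ be the sums of $y_k$ over the classes with $y_k\le\tau$ and $y_k>\tau$, respectively.

*The clipped products.* If $y_k\le\tau$, then $\mathbb EP_k^2\le2+2\tau y_k$. Since $|P_k-\bar P_k|\le P_k^2/(8\tau)$, we get $|\mathbb E\bar P_k-y_k|\le1/(4\tau)+y_k/4$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,

$$\Big|\sum_{k:\,y_k\le\tau}\bar P_k-y_-\Big|\le\frac m{4\tau}+\frac{y_-}4+2\sqrt{x(m+\tau y_-)}+\frac83\tau x\le\frac{y_-}2+9\phi.$$

For the remaining classes, $|\bar P_k|\le2\tau\le2y_k$.

*The median terms.* Put $D_k=((\check g_k-\tilde g_k)^2-\tau/8)_+$. By (S.10), except with probability $me^{-x}$, every $k\in A$ has $(\check g_k-\tilde g_k)^2\le9(1+\zeta_k)$, and hence $D_k\le9(1+\zeta_k-\tau/72)_+$. Moreover,

$$\mathbb E\exp\big\{\tfrac12(1+\zeta_k-\tau/72)_+\big\}\le1+5e^{-\tau/144}.$$

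By independence and Markov's inequality, except with further probability $e^{-x}$,

$$\sum_kD_k\le18(x+5me^{-\tau/144})\le C\phi.$$

We always have $0\le W_k\le2y_k+2D_k$. If $y_k>\tau$, then also

$$W_k\ge y_k/2-(\check g_k-\tilde g_k)^2-\tau/4\ge y_k/8-D_k.$$

*Combining the two.* These bounds give

$$\tfrac12(y_-+y_+)-C\phi\le X_l\le42(y_-+y_+)+C\phi.$$

Also $\frac12\sum_kg_k^2-1\le y_-+y_+\le2\sum_kg_k^2+2$. In the original units,

$$\tfrac14G_t(\{l\})-C\phi\sigma^2\le X_l\le84\,G_t(\{l\})+C\phi\sigma^2.$$

By the choice of $q_t$ and $x$,

$$\phi\sigma^2\le C(R-t)\rho^{-(R-t)/2}\frac{\psi_m}n\le C'\rho^{-(R-t)}\frac{\psi_m}n.$$

Summing over $l\in T$ gives (S.2), with a constant $b$ that does not depend on the thresholds.

For one node $i$, one set $A$, one round and one $l$, the failure probability is at most $(m+3)e^{-x}$. The total is therefore at most $8p^2K\sum_{u\ge1}e^{-6uL}\le\delta/2$. ∎
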